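# DOES SPIKE-CODE CAPACITY SURVIVE ONLINE FIRING? A log T · log m LAW FOR A SINGLE NON-LEAKY NEURON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuron with $m$ thresholds and $T$ time steps has a nominal capacity of $(m+1)^T$ states, which it attains under *accumulate-then-fire (ATF)*. We determine how much of this capacity survives *online charge-and-fire (OCF)*. We study one non-leaky neuron that encodes an unknown constant current, uniformly distributed on an interval. Its thresholds, resets and output weights may follow any schedule fixed in advance. Let $L$ be the number of levels of the uniform quantizer with the same mean-squared error. We prove that the best online neuron has $\log L=\Theta(\log T\cdot\log(m+1))$. In particular, online binary phase coding has polynomial effective capacity, however its parameters are trained. For fixed $T$ and growing $m$ we obtain the exact exponent, $L=m^{\lfloor\log_2T\rfloor+1+o(1)}$. The upper bounds on $L$ hold for every decoder and under any input fluctuation independent of the mean current. The matching constructions use a noiseless input and a linear readout. Our constants are large, so the results concern the asymptotic form of the law.

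## 1 INTRODUCTION

Anonymous (2026) compares spiking language models through a capacity $L(T,\phi)$, the number of values that a neuron of type $\phi$ can represent in $T$ steps. It is of order $mT$ for uniform multi-threshold neurons and equals $2^T$ for phase coding. That work models the online input as $I_t=\mu+\xi_t$, introduces a causal phase-coding neuron, and gives conditions under which the fluctuation $\xi_t$ leaves a capacity-based scaling law intact. Its best single-neuron guarantee for the squared error of multi-threshold coding, reached as the fluctuation vanishes, is of order $(mT)^{-2}$.

Between $mT$ and $(m+1)^T$ there is an exponential gap. Thresholds and resets are learnable and may change at every step, so one can hope to close it by design. *How much capacity can the best schedule realize online?*

**Accumulate-then-fire.** The membrane holds a remainder. Each spike extracts one digit from it, so
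$$\log L_{\rm ATF}=T\log(m+1).\tag{1}$$

**Online charge-and-fire.** Each step adds another copy of the unknown $\mu$ to the remainder. Before reading a fine digit, the neuron must cancel all coarser digits again. To cancel them it must read them again. We show that this costs a doubling of the window per digit:
$$\log L_{\rm OCF}=\Theta\big(\log T\cdot\log(m+1)\big).\tag{2}$$
The loss occurs even for a perfectly even input, so no condition on the fluctuation can remove it.

For a single non-leaky neuron with a schedule fixed in advance, we prove the following.

- **A limit for all schedules.** The mean-squared error is at least $T^{-O(\log(m+1))}$. Online phase coding therefore resolves $O(\log T)$ bits, the same order as rate coding.
- **A matching construction.** For noiseless input, error $T^{-\Omega(\log(m+1))}$ is attainable. With uniform thresholds, $m$ only changes the prefactor of the power law in $T$. With optimal thresholds it sets the exponent.
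- **An exact staircase.** For fixed $T$, the exponent of $L_{\rm OCF}$ in $m$ is $\lfloor\log_2T\rfloor+1$. Windows of length 4, 5, 6 and 7 all resolve three digits.

## 2 RELATED WORK

**Spike codes for conversion.** Weighted spikes (Kim et al., 2018), few-spike neurons (Stöckl & Maass, 2021) and multi-granularity phase coding (Zheng et al., 2026) use time-dependent parameters to obtain exponentially large codebooks. Multi-level neurons enlarge the alphabet of each step (Huang et al., 2024; Xing et al., 2025). Errors from online firing are usually studied as unevenness of the input (Bu et al., 2022; Hao et al., 2023), and Yan et al. (2026) analyze how they change when firing is delayed. Our model covers all of these threshold and reset rules, including an initial waiting period, when the input has the same mean at every step.

**Time-invariant neurons.** A binary integrate-and-fire neuron is a first-order sigma-delta modulator. Under constant input it has $O(T^2)$ output words (Hein et al., 1992), and its optimal mean-squared error has order $T^{-3}$ (Güntürk et al., 2001). Nguyen et al. (2025) give an $O(T^2)$ count for leaky neurons. These are the closest lower bounds we know, and they assume one fixed threshold and reset. With scheduled resets, the total subtracted charge can range over $2^T$ subset sums, so those counts do not apply. We know of no earlier subexponential capacity bound in that case.

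**Exponentially accurate encoders.** Exponential accuracy is possible with a long analog filter memory (Güntürk, 2003), or with a held sample and an amplifier (Daubechies et al., 2006). The neurons studied here have neither.

**Borrowed ideas.** Our constructions use the move order of the Tower of Hanoi and redundant signed digits (Avizienis, 1961). The impossibility proofs are compression arguments. The bridges of Appendix B are analogous to the generalized diagonals of polygonal billiards (Katok, 1987). No proof relies on an outside result.

## 3 CAPACITY IN THE TWO REGIMES

### 3.1 SCHEDULED NEURONS AND EFFECTIVE CAPACITY

Logarithms are to base 2. A **$(T,m)$-neuron** specifies, for each $t\le T$, a nonempty set $\Theta_t\subset\mathbb R$ of at most $m$ thresholds and two arbitrary maps $h_t,d_t:\{0,\dots,m\}\to\mathbb R$. Under OCF it starts from $v_0=0$ and evolves by
$$u_t=v_{t-1}+I_t,\qquad s_t=\#\{\theta\in\Theta_t:\theta\le u_t\},\qquad v_t=u_t-h_t(s_t).\tag{3}$$
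Its output is $\hat\mu=\sum_t d_t(s_t)$.

The causal phase-coding neuron of Anonymous (2026, Eqs. 36–39) is a $(T,1)$-neuron. That paper's GIF neuron of level $q$ is a $(T,q)$-neuron, and its signed multi-threshold neuron is a $(T,2m)$-neuron.

Unless stated otherwise, $I_t=\mu$ with $\mu$ uniform on $[0,1]$. Any other interval reduces to this one by rescaling and absorbing a known drift into $h_t$. The **effective capacity** of a neuron is
$$L=\big(12\,\mathbb E(\hat\mu-\mu)^2\big)^{-1/2},$$
so a uniform quantizer with $n$ cells has $L=n$. Let $L_{\rm OCF}(T,m)$ be the supremum of $L$ over all $(T,m)$-neurons.

Rate coding gives a baseline. Take $\Theta_t=\{1/m,\dots,1\}$ and $h_t(s)=s/m$. Then $\sum_ts_t=\lfloor mT\mu\rfloor$, and hence
$$L_{\rm OCF}(T,m)\ge mT.\tag{4}$$

### 3.2 ACCUMULATE-THEN-FIRE: ONE DIGIT PER STEP

Under ATF the whole charge $T\mu$ is present at the first step, and nothing arrives later. At each step, $m$ equally spaced thresholds split the range of the remainder into $m+1$ parts, and the reset subtracts the left endpoint of the selected part. The result is a uniform quantizer with $(m+1)^T$ cells. No code with that many words does better, which gives Eq. 1.

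### 3.3 ONLINE CHARGE-AND-FIRE: ONE DIGIT PER DOUBLING

For $T=2$, causality costs nothing. The first step rounds $\mu$ to $z$ and subtracts $2z$. The second step sees $2(\mu-z)$ and reads another digit. A third step, however, cannot read a third digit.

**Theorem 3.1 (Online capacity law)** *There are absolute constants $c,C>0$ such that, for all $T\ge2$ and $m\ge1$,*
$$c\log T\,\log(m+1)\ \le\ \log L_{\rm OCF}(T,m)\ \le\ C\log T\,\log(m+1).$$

**Theorem 3.2 (Exact exponent in $m$)** *Let $\kappa=\lfloor\log T\rfloor+1$. There is an absolute constant $C$ such that, for all $T\ge2$ and $m\ge1$,*
$$\big(m/T^{9}\big)^{\kappa}\ \le\ L_{\rm OCF}(T,m)\ \le\ \big(T^{C}\,m\log^2(m+1)\big)^{\kappa}.$$
*In particular, $L_{\rm OCF}(T,m)=m^{\kappa+o(1)}$ as $m\to\infty$ with $T$ fixed.*

Section 4 proves the left inequalities. Appendices A–C prove the right inequalities, allowing $\hat\mu$ to be any function of the spike train.

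**Remark 3.3** *The upper bounds on $L$ also hold for $I_t=\mu+\xi_t$, whenever the sequence $\xi$ is independent of $\mu$. Conditionally on $\xi$, the quantity $u_t-\sum_{t'\le t}\xi_{t'}$ is the potential of a noiseless neuron with shifted thresholds. Since the decoder is arbitrary, the target may be either $\mu$ or the temporal mean of the input.*

**Remark 3.4** *Noise adds a separate error floor. Suppose the $\xi_t$ are independent Gaussians of variance $\sigma^2$, and condition on everything except $\xi_T$. The output then takes at most $m+1$ values, while the temporal mean is Gaussian with standard deviation $\sigma/T$. Its mean-squared error is therefore $\Omega(\sigma^2/(mT)^2)$. The theorems identify the floor that remains at $\sigma=0$.*

## 4 CONSTRUCTIONS

### 4.1 COMMON SETUP

**Storing a state in the membrane.** We first allow the neuron an extra state with $S$ possible values. Its thresholds may depend on time and state. Its reset, output and next state may also depend on the spike. A state is *idle* at a step if it has no thresholds, has zero reset and output, and does not change.

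**Lemma 4.1** *Such a neuron, with at most $m'$ thresholds per state and step, is simulated by a $(T,S(m'+1))$-neuron. If at most one state is non-idle at each step, then $m'+2$ thresholds suffice.*

*Proof.* Let $H>0$ bound the absolute values of all thresholds and all potentials for $\mu\in[0,1]$. Number the states from 0, beginning with the initial state. Represent state $x$ and potential $v$ by the single potential $3Hx+v$. The thresholds $3H(x\pm\frac12)$ isolate state $x$. Between them, place the thresholds of that state shifted by $3Hx$. A change of state becomes part of the reset. Idle states need not be separated from each other. ∎

With Theorem 3.1, this also limits adaptive thresholds. A binary neuron needs $\log S=\Omega(T/\log T)$ bits of extra memory to reach $L=2^{\Omega(T)}$.

**Digits and tags.** Fix an integer $Q\ge4$ and put $\delta_j=Q^{-j}$. We call $z_1,\dots,z_k$ *valid digits* of $\mu$ if $z_j\in\delta_j\mathbb Z$ and the remainders $e_j=\mu-z_1-\dots-z_j$ satisfy $|e_j|\le\delta_j$ for $0\le j\le k$. It follows that $|z_j|\le2\delta_{j-1}$. The *tag* of $z_j$ is $z_j/\delta_j\bmod20$. The tag lets the neuron recover a digit from an imprecise reading.

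**Sweeps.** Given the tags of $z_1,\dots,z_k$, a *sweep of order $k$* lasts $2^k$ steps. For each step $t<2^k$, write $t$ as $2^{j-1}$ times an odd number. At that step the neuron does two things.

1. It rounds $u/2^{j-1}$ to the nearest element of $\delta_j\mathbb Z\cap[-2\delta_{j-1},2\delta_{j-1}]$ that has the tag of $z_j$.
2. It subtracts $2^j$ times the result.

This needs at most $Q$ thresholds. The action at step $2^k$ is left free.

**Lemma 4.2** *Let the digits be valid, and let the sweep start from a potential $v$ with $|v|\le2^{k-1}\delta_k$. Then each rounding returns the corresponding $z_j$, and the potential before firing at step $2^k$ is $v+2^ke_k$.*

*Proof.* Let $w_i(t)$ be the representative of $t$ modulo $2^i$ in $(-2^{i-1},2^{i-1}]$. If all roundings before step $t$ were correct, the potential before firing is
$$u=v+te_k+\sum_{i=1}^kw_i(t)z_i.$$
If $t<2^k$ is an odd multiple of $2^{j-1}$, then $w_i(t)=0$ for $i<j$ and $w_j(t)=2^{j-1}$. The sequence $2^i\delta_i$ at least halves with each increase of $i$, so
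$$|u-2^{j-1}z_j|\le|v|+\sum_{i=j+1}^{k+1}2^i\delta_{i-1}\le2^{j-1}\delta_j+2^{j+2}\delta_j=9\cdot2^{j-1}\delta_j.$$
Candidates with the same tag are $20\delta_j$ apart, so the rounding is correct. At $t=2^k$ every $w_i(t)$ vanishes. ∎

### 4.2 TAGS IN PARALLEL: THE EXACT EXPONENT

Let $k=\kappa-1$, so that $2^k\le T$. Run one sweep of order $k$ from $v=0$, keeping the tags found so far as the state.

The digit $z_j$ is defined when it is first needed, at step $2^{j-1}$. By Lemma 4.2 at order $j-1$, the potential there is $2^{j-1}e_{j-1}$. Using $2Q$ thresholds, the neuron rounds $e_{j-1}$ to the nearest $z_j\in\delta_j\mathbb Z$. It outputs $z_j$, stores the tag, and subtracts $2^jz_j$. This digit is valid and the reset is the one the sweep prescribes, so the induction continues. Step $2^k$ produces $z_\kappa$. All other outputs are zero, and thus $|\hat\mu-\mu|\le Q^{-\kappa}/2$ for every $\mu$.

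At each step there are at most $20^k\le T^5$ states. By Lemma 4.1 we may take $Q=\lfloor m/(3T^5)\rfloor$ when $m\ge12T^5$. This gives $L\ge Q^\kappa/2\ge(m/(8T^5))^\kappa$. When $m<12T^5$, we have $m/T^9<1$ and Eq. 4 suffices. This proves the left inequality of Theorem 3.2.

### 4.3 TAGS IN SERIES: THE LAW FOR ALL $m$

When $m$ is small compared with $T$, we give each tag string its own time slot. Assume $m\ge27$ and $T\ge128$, and put
$$Q=\lfloor m/3\rfloor-1,\qquad K=\lfloor(\log T)/7\rfloor.$$
For $k=0,\dots,K-1$ in turn, each of the $20^k$ tag strings of length $k$ receives a slot in which it is the only non-idle state. A slot has three phases.

1. **Settle.** If $|v|\le B$, three thresholds give $|v|\le(B+1)/4$ after one step. From $B=128^K$, we reach $|v|\le\frac12$ in $4K+2$ steps.

2. **Refine.** For $j=0,\dots,k$, run a sweep of order $j$. At its last step $|u|\le\frac32\,2^j\delta_j$. Round $u$ to the nearest multiple of $2^j\delta_{j+1}$, using at most $3Q+1$ thresholds, and subtract that multiple. Now $|v|\le2^{j-1}\delta_{j+1}$, so Lemma 4.2 applies to the next sweep.

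3. **Read.** Repeat the sweep of order $k$ with the same final rounding, and call the rounded value $2^kz_{k+1}$. This sweep starts with $|v|\le2^{k-1}\delta_{k+1}$, so
$$|e_k-z_{k+1}|\le|v|/2^k+\delta_{k+1}/2\le\delta_{k+1}.$$
The new digit is therefore valid. Output it and append its tag.

The total duration is at most $\sum_{k<K}20^k(4K+2+3\cdot2^k)\le128^K\le T$. The potential ends an occupied slot with $|v|\le1$ and drifts by at most 1 per idle step, which justifies the starting bound in phase 1. By Lemma 4.1, $3Q+3\le m$ thresholds suffice.

Hence $|\hat\mu-\mu|\le Q^{-K}$ for every $\mu$, and $L\ge(Q/4)^K$ with $Q\ge8$. This is the left inequality of Theorem 3.1. If $m<27$ or $T<128$, that inequality follows from Eq. 4.

## 5 CONCLUSION

For one non-leaky neuron under a constant noiseless current, the optimal online error is $T^{-\Theta(\log(m+1))}$. Scheduled thresholds can therefore beat $T^{-2}$ by any fixed power once $m$ is large. No schedule recovers the exponential capacity of phase coding.

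The constants in our impossibility bounds are too large to constrain the short windows used in practice. For $m=1$, we do not determine the optimal polynomial exponent. The results also do not cover leak, inputs whose mean changes over the window, or the cross-entropy of a full network.

## A COUNTING AND REPLAYING SPIKE TRAINS

Fix a $(T,m)$-neuron with $I_t=\mu$. Add a time 0 with $u_0=0$, $\Theta_0=\{0\}$ and $h_0=0$. Let $\theta_t$ be the threshold nearest to $u_t$, with ties broken downward. The **clearance** at time $t$ is $\rho_t=|u_t-\theta_t|$.

**Lemma A.1** *If some subset of $[0,1]$ of measure at least $\frac12$ produces at most $N$ spike trains, then every decoder has $L\le3N$.*

*Proof.* A set of measure $p$ on which $\hat\mu$ is constant contributes at least $p^3/12$ to the mean-squared error. By convexity, the total is at least $1/(96N^2)$. ∎

**Two small clearances locate the input.** For $a<b$, Eq. 3 gives $u_b-u_a=(b-a)\mu-\sum_{a\le t<b}h_t(s_t)$. Therefore
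$$\left|\mu-\frac{\theta_b-\theta_a+\sum_{a\le t<b}h_t(s_t)}{b-a}\right|\le\frac{\rho_a+\rho_b}{b-a}.\tag{5}$$

**Coarse information recovers the spikes in between.** Let $a\le b$ and $\eta>0$. Suppose we are given $\tilde u_a$ and $\tilde\mu$ with
$$|\tilde u_a-u_a|\le\eta/8,\qquad(b-a)\,|\tilde\mu-\mu|\le\eta/8.\tag{6}$$
The *replay at precision $\eta$* is the sequence $\tilde u_{t+1}=\tilde u_t-h_t(s_t)+\tilde\mu$, formed with the true spikes. A time $t\in[a,b]$ is a *query* if $\operatorname{dist}(\tilde u_t,\Theta_t)\le\eta/2$. Its *answer* is $s_t$.

**Lemma A.2** *Every $t\in[a,b]$ with $\rho_t\le\eta/4$ is a query, and every query has $\rho_t<\eta$. At any time that is not a query, $\tilde u_t$ determines $s_t$. Thus $a,\eta,\tilde u_a,\tilde\mu$ and the ordered list of answers suffice to run the replay and recover the query times.*

*Proof.* By Eq. 6, $|\tilde u_t-u_t|\le\eta/4$ throughout $[a,b]$. The first two claims follow from the triangle inequality. If $t$ is not a query, then $\tilde u_t$ and $u_t$ lie on the same side of every threshold. The last claim follows by induction on $t$. ∎

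## B THE UPPER BOUND IN THEOREM 3.2

**Discarding tiny clearances.** Let $J=\lceil T\log(m+1)\rceil+2$. Let $G$ be the set of $\mu$ with $\rho_t\ge2^{-J}$ for all $1\le t\le T$. Given $s_1,\dots,s_{t-1}$, the potential $u_t$ is affine in $\mu$ with slope $t$. The complement of $G$ therefore has measure at most
$$\sum_{t=1}^T m(m+1)^{t-1}\,2^{1-J}\le\tfrac12.$$
For the rest of this appendix, $\mu\in G$. Put $B=2^{10}T(J+1)$.

**Lemma B.1** *Fix times $a\le b$, a threshold $\theta_a$, and a number $\mu^*$. Consider the inputs with this nearest threshold for which some $\eta\in\{1,\frac12,\dots,2^{-J}\}$ satisfies*
$$\rho_a\le2\eta,\qquad|\mu-\mu^*|\le4\eta,\qquad\rho_t\ge\eta\quad(a<t\le b).$$
*They produce at most $B$ words $(s_a,\dots,s_b)$.*

*Proof.* There are $J+1$ choices of $\eta$. To satisfy Eq. 6, it suffices to choose $\tilde u_a$ from 16 values and $\tilde\mu$ from $32T$ values. Given $\theta_a$, the spike $s_a$ has two possible values. By Lemma A.2 there is no query after time $a$, so these choices determine the word. ∎

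**Bridges.** A pair $0\le a<b\le T$ is a *bridge* of $\mu$ if $\rho_a,\rho_b\le1$ and $\rho_t\ge\max(\rho_a,\rho_b)$ for all $a<t<b$. Its *label* is $(\theta_a,\theta_b,s_a,\dots,s_{b-1})$.

**Lemma B.2** *Let $f(k)=B(TBm)^k$. If $b-a<2^{k+1}$, then the inputs for which $(a,b)$ is a bridge produce at most $|\Theta_a|\,|\Theta_b|\,f(k)$ labels.*

*Proof.* First consider inputs for which every interior clearance exceeds 1. Choose $\theta_a$ and $\theta_b$, and apply Lemma B.1 on $[a,b-1]$ with $\eta=1$ and $\mu^*=0$. This gives at most $|\Theta_a||\Theta_b|B$ labels. It also proves the case $k=0$, where there are no interior times.

For the other inputs, let $c$ be an interior time of least clearance. Both $(a,c)$ and $(c,b)$ are bridges, and the shorter one has length less than $2^k$. Specify the label of the shorter bridge, together with whichever of $\theta_a,\theta_b$ it omits. By induction, for each $c$ there are at most $|\Theta_a||\Theta_b|\,m\,f(k-1)$ choices.

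Let $\eta$ be the largest power of two not exceeding $\rho_c$. Then $\rho_a,\rho_b,\rho_c\le2\eta$. By Eq. 5, the shorter label determines a number $\mu^*$ within $4\eta$ of $\mu$. All interior clearances are at least $\eta$, so Lemma B.1 leaves at most $B$ words on $[a,b-1]$.

Summing over $c$, the number of labels is at most
$$|\Theta_a||\Theta_b|\big(B+(T-1)Bm\,f(k-1)\big)\le|\Theta_a||\Theta_b|\,f(k).\qquad∎$$

**Counting whole spike trains.** Inputs with $\rho_t>1$ for all $t\ge1$ produce at most $B$ spike trains, by Lemma B.1. For any other input, let $b\ge1$ be a time of least clearance. Then $(0,b)$ is a bridge. Since $|\Theta_0|=1$ and $b<2^\kappa$, it has at most $mf(\kappa-1)$ labels.

By Eq. 5, the label locates $\mu$ to within $\rho_b$. Apply Lemma B.1 on $[0,T]$, with $\eta$ the largest power of two not exceeding $\rho_b$. The number of spike trains produced by $G$ is at most
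$$B+T\cdot mf(\kappa-1)\cdot B\le2B(TBm)^\kappa.$$
Lemma A.1 gives $L\le(6TB^2m)^\kappa$. Since $B=O(T^2\log(m+1))$ and $T\ge2$, Theorem 3.2 follows. ∎

## C THE UPPER BOUND IN THEOREM 3.1

Appendix B loses a power of $T$ at each halving, which gives only $\log L=O(\log^2T)$ when $m=1$. We now give an encoding that names a time step only once. Put
$$M=m+2,\qquad\eta_j=M^{-800j},\qquad\lambda=2^{1/16},\qquad k=\lceil16\log T\rceil+80.$$
A time $t\in[1,T]$ is a **$j$-hit** if $\rho_t\le\eta_j$. Every $j$-hit is also a $j'$-hit for $j'\le j$.

**Proposition C.1** *The inputs with more than $k$ $k$-hits in $[1,T]$ have measure at most $\frac12$.*

The proposition implies the theorem. For each remaining input, replay from time 0 at precision $\eta_k$. There are $4T/\eta_k$ choices of $\tilde\mu$, and at most $M^k$ lists of answers at positive times. Lemma A.1 gives $L\le12\,T\,M^{801k}$, so $\log L=O(\log T\log(m+1))$.

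To prove the proposition, we find time intervals that have very small clearances at both ends and few hits inside. We then show that few inputs admit such intervals.

### C.1 EXTRACTING SPARSE INTERVALS

Fix an input with more than $k$ $k$-hits in $[1,T]$. For bookkeeping, declare every integer $t\le0$ to be a $j$-hit for all $j$. Write $p_j^{(i)}$ for the $i$-th $j$-hit before $p$. Call $(j,p,\tau)$ *admissible* if $p$ is a $j$-hit and
$$p-p_j^{(i)}\le\tau\lambda^i\qquad\text{for all }i\ge1.\tag{7}$$
Start from $(k,p,16T)$, where $p$ is the last $k$-hit. This triple is admissible because $p-p_k^{(i)}\le Ti$ and $i\le16\lambda^i$.

**One step.** Given an admissible $(j,p,\tau)$, let $q=p_j^{(1)}$. Let $r$ be the least positive integer with $p-q\ge2^{-r}\tau$. Since $p-q\le\lambda\tau$, minimality gives
$$2^{-r}\tau\le p-q\le4\cdot2^{-r}\tau.$$
If $r>j$, stop. Otherwise put $j'=j-r$ and count the $j'$-hits in $(q,p]$.

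*Sparse step: fewer than $160r$ hits.* Record $(q,p,j,r,\tau)$ and move to $(j',q,\lambda\tau)$. The new triple is admissible because $q_{j'}^{(i)}\ge p_j^{(i+1)}$.

*Crowded step: at least $160r$ hits.* List the $j'$-hits of $[q,p]$ as $q=x_0<x_1<\cdots$, and put $\tau'=2^{-r}\tau$. Consider the four intervals
$$[x_{n-32},x_n],\qquad n=16r+1+32g,\quad g=1,2,3,4.$$
They exist because $16r+129\le160r$. Their interiors are disjoint, so one has length at most $(p-q)/4\le\tau'$. Let $p'=x_n$ be the right endpoint of the first such interval, and move to $(j',p',\tau')$.

To check Eq. 7, bound the distance from $p'$ to its $i$-th preceding $j'$-hit:

- For $i\le32$, it is at most $\tau'$.
- For $32<i\le n$, it is at most $p-q\le4\tau'=\tau'\lambda^{32}$.
- For $i>n$, it is at most $p-p_j^{(i-n+1)}\le\tau\lambda^{i-16r}=\tau'\lambda^i$.

**All recorded times are positive.** There are at most $k$ steps. Each step lowers by at most one the number of positive $k$-hits at or before the current point. That number starts above $k$, so the current point remains positive.

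**Most levels are spent in sparse steps.** Let $U$ and $V$ be the sums of $r$ over sparse and crowded steps, respectively. At termination, $\lambda^{-1}\le\tau\le16T\lambda^k2^{-V}$. Hence
$$V\le\log T+5+k/16\le k/8.$$
The final level satisfies $j<r\le\log T+5+k/16\le k/8$ as well. Therefore
$$U=k-V-j\ge3k/4.\tag{8}$$

**The recorded intervals.** Number the records in reverse order of creation as $(q_i,p_i,j_i,r_i,\tau_i)$ for $i=1,\dots,I$. Put $j_i'=j_i-r_i$, $p_0=q_1$ and $j_0=0$. They have three properties.

(a) The times $q_i,p_i$ are $j_i$-hits, $p_i-q_i\ge2^{-r_i}\tau_i$, and $[q_i,p_i]$ contains at most $160r_i$ $j_i'$-hits.

(b) We have $p_{i-1}\le q_i$ and $p_i-p_{i-1}\le2\tau_i$, and $[p_{i-1},q_i)$ contains no $j_i'$-hit.

(c) We have $j_{i-1}\le j_i'$, and $\tau_{i-1}\le\lambda\tau_i$ for $i\ge2$.

Properties (a) and (c) follow from the step rules, as does (b) for $i=1$. For (b) with $i\ge2$, let $y$ be the $j_i'$-hit preceding $q_i$. Just after record $i$ is made, the current interval $(q,p]$ is $(y,q_i]$. A crowded step replaces the current interval by a subinterval, so $y<p_{i-1}\le q_i$. Finally, $y$ is no earlier than the second $j_i$-hit before $p_i$, so Eq. 7 gives $p_i-y\le\lambda^2\tau_i\le2\tau_i$.

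### C.2 FEW INPUTS HAVE SPARSE INTERVALS

The *pattern* of an input lists the type and the value of $r$ for each step. These values sum to at most $k$, so the number of patterns is at most
$$1+\sum_{n=1}^k2\cdot3^{n-1}=3^k.$$
Fix a pattern that occurs. It determines $I$ and all of $j_i,r_i,\tau_i$. Put
$$w_0=1,\qquad w_i=4\eta_{j_i}2^{r_i}/\tau_i\quad(i\ge1).$$

We construct finite families $\mathcal F_i$ of triples $(a,\theta,X)$, where $X$ is an interval of length $w_i$. Every input with this pattern will have a triple in $\mathcal F_i$ with $a=p_i$, $\theta=\theta_a$ and $\mu\in X$. For $\mathcal F_0$, take all positive times and their thresholds, with $X=[0,1]$. Thus $|\mathcal F_0|w_0\le Tm$.

**Passing from $\mathcal F_{i-1}$ to $\mathcal F_i$.** Let $\eta=\eta_{j_i'}$ and $g_i=\eta_{j_{i-1}}/\eta$. By (c), $g_i$ is a positive integer. Given the triple of an input in $\mathcal F_{i-1}$, specify four further items.

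1. A value $\tilde u_a$ within $\eta/8$ of $u_a$. Since $|u_a-\theta|\le\eta_{j_{i-1}}$, there are $8g_i$ choices.

2. A value $\tilde\mu$ within $\eta/(16\tau_i)$ of $\mu$. There are $\lceil8\tau_iw_{i-1}/\eta\rceil\le16\tau_iw_{i-1}/\eta$ choices. The inequality holds because the quantity under the ceiling is at least 1, by (c) for $i\ge2$ and by $\tau_1\ge\lambda^{-1}$ for $i=1$.

3. The answers for the replay at precision $\eta$ on $[p_{i-1},p_i]$. Eq. 6 holds by (b). By Lemma A.2, (a) and (b), there are at most $160r_i$ queries, the first at $q_i$ and the last at $p_i$. So there are at most $M^{160r_i}$ lists. The list determines $q_i$, $p_i$ and every spike between them.

4. The nearest thresholds at $q_i$ and $p_i$. There are at most $m^2$ choices.

By Eq. 5 and (a), these data confine $\mu$ to an interval of length $4\eta_{j_i}/(p_i-q_i)\le w_i$. Enlarge it to length $w_i$, and let $\mathcal F_i$ consist of all triples obtained in this way. Multiplying the counts, and using $\eta_{j_i}/\eta=M^{-800r_i}$ and $M\ge3$,
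$$\frac{|\mathcal F_i|\,w_i}{|\mathcal F_{i-1}|\,w_{i-1}}\le512\,g_i\,m^2\,2^{r_i}M^{160r_i}M^{-800r_i}\le g_i\,M^{-600r_i}.$$

**Summing over patterns.** The factors $g_i$ multiply to $M^{800(j_I-U)}\le M^{800(k-U)}$. By Eq. 8, the inputs with the fixed pattern have measure at most
$$|\mathcal F_I|\,w_I\le Tm\,M^{800(k-U)-600U}\le Tm\,M^{-250k}.$$
The sum over all patterns is at most $3^k\,Tm\,M^{-250k}\le\frac12$. This proves Proposition C.1 and completes the proof of Theorem 3.1. ∎
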